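\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\Ns}{\mathbb{N}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\HH}{\mathbf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{A Short Derivation of the Maximum Entropy Prior\\ for Kronecker Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Zorzi which characterizes the maximum entropy prior for dynamic networks with Kronecker topology. We give a short proof which uses neither duality nor Lagrange multipliers. The scale factors of the prior are obtained by maximizing the product of the entries of a matrix with bounded row and column sums. One inequality satisfied by this matrix yields both the form of the kernel and the optimality of the prior. The hyperparameters are explicit in terms of this matrix, and they are positive whether or not the constraints are binding.
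\end{abstract}

\section{Introduction}

A high dimensional time series is easier to interpret when its components are drawn as the nodes of a sparse graph, with edges standing for Granger causality relations \citep{granger}. Kernel-based identification methods \citep{pillonetto} can learn such a graph by placing on the predictor impulse responses a Gaussian prior whose scale factors are allowed to vanish \citep{chiuso}. The maximum entropy principle is a systematic way to select the prior, see \citet{carli} for scalar systems and \citet{zorzichiuso} for sparse plus low rank networks.

In a Kronecker network the adjacency matrix is the Kronecker product of smaller ones \citep{leskovec}. The maximum entropy prior for this case was found by \citet[Theorem 5]{zorzi}. It is Gaussian, and each impulse response has a scale factor $\lambda\gamma/(\lambda+\gamma)$, where $\lambda$ and $\gamma$ are attached to an edge of the first and of the second factor. The proof given there, the only one we are aware of, is by duality. A Lagrangian is maximized over probability densities, the dual function is computed, its behavior at infinity and at the boundary is analyzed to show that it has a minimum, and the optimal multipliers are inverted.

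The purpose of this paper is to give a simpler proof of the same theorem. The constraints are bounds on the row and column sums of a matrix of second moments. We pick an admissible matrix whose entries have the largest product and differentiate once. The resulting inequality is then used twice: on a $2\times2$ perturbation it gives the form $\lambda\gamma/(\lambda+\gamma)$, and on the moments of a competing density it gives optimality and uniqueness.

The ingredients are classical. The inequality for the maximizer of a product goes back to the bargaining solution of \citet{nash} and is known as proportional fairness \citep{kelly}. The $2\times2$ perturbations are the usual moves on contingency tables, see e.g.\ \citet{diaconis}. Checking a given maximum entropy candidate by Gibbs' inequality is standard, see \citet[Theorem 12.1.1]{cover} and \citet{strimmer} for equality constraints, and \citet{topsoe} for convex constraint sets. The closest construction is that of \citet[Theorem 3.6]{barvinok}, who use the maximizer of the product over a polytope, defined by equality constraints, as the vector of means of independent exponential variables. Our contribution is to combine these ideas into a proof of Zorzi's theorem in which one never has to ask which constraints are binding.

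Section \ref{sec_model} recalls the model and Section \ref{sec_pb} states the maximum entropy problem. Section \ref{sec_me} contains the theorem, its proof and two consequences. Section \ref{sec_concl} concludes.

\subsection*{Notation}
For a positive definite matrix $K$ we write $\|v\|^2_{K^{-1}}=v^\top K^{-1}v$. The vector $\delta_a$ has a one in position $a$ and zeros elsewhere. Multiple indices are ordered lexicographically. Expectation under a probability density $\pp$ is written $\Es_\pp$, and $\HH(\pp)=\Es_\pp[-\log\pp]$ is the differential entropy. Densities that agree almost everywhere are identified. If $\pp$ and $\qq$ are densities with $\qq>0$ and $\Es_\pp|\log\qq|<\infty$, then $\HH(\pp)$ is well defined in $[-\infty,\infty)$ and Gibbs' inequality holds:
\begin{equation}\label{gibbs}
\HH(\pp)\le\Es_\pp[-\log\qq],\qquad\text{with equality only if }\pp=\qq.
\end{equation}
To see this, integrate $-\pp\log\pp\le-\pp\log\qq+\qq-\pp$, which follows from $\log t\le t-1$ and is strict wherever $\pp\ne\qq$.

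\section{Kronecker Models}\label{sec_model}

Let $I_1=\{1,\dots,p_1\}$, $I_2=\{1,\dots,p_2\}$ and $I_u=\{1,\dots,m\}$. The model studied by \citet{zorzi} is
\[
y(t)=G(z)y(t)+F(z)u(t)+e(t),
\]
with output $y(t)\in\Rs^{p_1p_2}$, input $u(t)\in\Rs^m$, white Gaussian noise $e(t)$, and strictly causal stable transfer matrices $G(z)$ and $F(z)$. The component $y_{hk}$ represents node $k\in I_2$ of module $h\in I_1$. The network is of Kronecker type when the patterns of nonzero entries factor as
\[
\supp(G(z))=E_1\otimes E_2,\qquad \supp(F(z))=A_1\otimes A_2,
\]
for binary matrices $E_1$, $E_2$, $A_1$, $A_2$ of sizes $p_1\times p_1$, $p_2\times p_2$, $p_1\times1$, $p_2\times m$.

Write $g^{[hk,jl]}$ for the impulse response from $y_{jl}$ to $y_{hk}$, and $f^{[hk,i]}$ for the one from $u_i$ to $y_{hk}$. A zero in position $(h,j)$ of $E_1$ switches off $g^{[hk,jl]}$ for all $k,l$, and a zero in position $(k,l)$ of $E_2$ switches it off for all $h,j$. The matrices $A_1$ and $A_2$ act on $f^{[hk,i]}$ in the same way. The prior is designed by bounding the expected energy of each of these groups of responses.

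\section{Problem Formulation}\label{sec_pb}

Let $P$ and $R$ be strictly positive definite kernels on $\Ns$. Fix nonempty finite sets of lags $\Ic_g,\Ic_f\subset\Ns$, with cardinalities $n_g,n_f$, and let $P_{\Ic_g}$ and $R_{\Ic_f}$ be the corresponding positive definite submatrices. Let $\check g^{[hk,jl]}\in\Rs^{n_g}$ and $\check f^{[hk,i]}\in\Rs^{n_f}$ be the impulse responses restricted to these lags. We stack the former in $\check\theta_g$, in the order of $(h,j,k,l)$, and the latter in $\check\theta_f$, in the order of $(h,k,i)$.\footnote{This is the order in which the Kronecker products in (\ref{kernels}) are to be read. It assigns to each response the same kernel as the blockwise formulas of \citet[Section 4]{zorzi}. Any other stacking permutes the blocks.} Set $\check\theta=[\,\check\theta_g^\top\ \check\theta_f^\top\,]^\top$.

A density $\pp$ of $\check\theta$ is called \emph{feasible} if
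\begin{align}
\sum_{k,l\in I_2}\Es_\pp\|\check g^{[hk,jl]}\|^2_{P_{\Ic_g}^{-1}}&\le c'_{hj}, &
\sum_{h,j\in I_1}\Es_\pp\|\check g^{[hk,jl]}\|^2_{P_{\Ic_g}^{-1}}&\le c''_{kl},\label{con_g}\\
\sum_{k\in I_2,\,i\in I_u}\Es_\pp\|\check f^{[hk,i]}\|^2_{R_{\Ic_f}^{-1}}&\le d'_{h}, &
\sum_{h\in I_1}\Es_\pp\|\check f^{[hk,i]}\|^2_{R_{\Ic_f}^{-1}}&\le d''_{ki},\label{con_f}
\end{align}
for all values of the free indices. With $\Pc$ the class of bounded positive densities, the maximum entropy problem is
\begin{equation}\label{ME}
\max_{\pp\in\Pc}\ \HH(\pp)\qquad\text{subject to (\ref{con_g}) and (\ref{con_f}).}
\end{equation}

\section{Maximum entropy priors}\label{sec_me}

\begin{thm}[{\citealp[Theorem 5]{zorzi}}]\label{main}
Let all the bounds $c'_{hj},c''_{kl},d'_h,d''_{ki}$ be positive. Then problem (\ref{ME}) has exactly one solution. Under this solution $\check\theta_g$ and $\check\theta_f$ are independent zero mean Gaussian vectors with covariance matrices
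\begin{equation}\label{kernels}
\begin{aligned}
\check K_g&=X_g\otimes P_{\Ic_g}, & X_g&=(\Lambda\otimes\Gamma)(\Lambda\otimes I_{p_2^2}+I_{p_1^2}\otimes\Gamma)^{-1},\\
\check K_f&=X_f\otimes R_{\Ic_f}, & X_f&=(\Pi\otimes\Omega)(\Pi\otimes I_{p_2m}+I_{p_1}\otimes\Omega)^{-1},
\end{aligned}
\end{equation}
for some $\Lambda=\diag(\lambda_{hj})$, $\Gamma=\diag(\gamma_{kl})$, $\Pi=\diag(\pi_h)$ and $\Omega=\diag(\omega_{ki})$ with positive diagonal entries.
\end{thm}

\begin{proof}
Write $\check g_{ab}=\check g^{[hk,jl]}$, with row index $a=(h,j)$ and column index $b=(k,l)$. The constraints (\ref{con_g}) say that the matrix with entries $s_{ab}(\pp)=n_g^{-1}\Es_\pp\|\check g_{ab}\|^2_{P_{\Ic_g}^{-1}}$ belongs to
\[
\Tc=\Big\{S=(s_{ab})\ :\ s_{ab}\ge0,\quad \sum_b s_{ab}\le\frac{c'_a}{n_g},\quad \sum_a s_{ab}\le\frac{c''_b}{n_g}\Big\}.
\]

\emph{First step: the scale factors.} The set $\Tc$ is compact and convex, and it contains every matrix with sufficiently small positive entries. Hence $\prod_{a,b}s_{ab}$ attains its maximum on $\Tc$ at a matrix $X=(x_{ab})$ with positive entries. For $S\in\Tc$, the function $\sum_{a,b}\log(x_{ab}+t(s_{ab}-x_{ab}))$ of $t\in[0,1)$ is largest at $t=0$. Differentiating at this point gives
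\begin{equation}\label{key}
\sum_{a,b}\frac{s_{ab}-x_{ab}}{x_{ab}}\le0\qquad\text{for every }S\in\Tc.
\end{equation}

\emph{Second step: their form.} Let $x_{\alpha\beta}$ be a largest entry of $X$. For any $a$ and $b$, the matrix $D=(\delta_a-\delta_\alpha)(\delta_b-\delta_\beta)^\top$ has zero row and column sums, so $X\pm\varepsilon D\in\Tc$ for small $\varepsilon>0$. Using both signs in (\ref{key}) we get $x_{ab}^{-1}-x_{a\beta}^{-1}-x_{\alpha b}^{-1}+x_{\alpha\beta}^{-1}=0$, that is,
\begin{equation}\label{split}
\frac1{x_{ab}}=\Big(\frac1{x_{a\beta}}-\frac1{2x_{\alpha\beta}}\Big)+\Big(\frac1{x_{\alpha b}}-\frac1{2x_{\alpha\beta}}\Big).
\end{equation}
Both brackets are positive because $x_{\alpha\beta}$ is largest. Call them $1/\lambda_a$ and $1/\gamma_b$. Then $x_{ab}=\lambda_a\gamma_b/(\lambda_a+\gamma_b)$, and these are the diagonal entries of $X_g$ in (\ref{kernels}).

The same two steps apply to (\ref{con_f}), with $\check f_{ab}=\check f^{[hk,i]}$, $a=h$, $b=(k,i)$, and with $n_f,R_{\Ic_f},d',d''$ in place of $n_g,P_{\Ic_g},c',c''$. We mark the resulting objects with a tilde. Thus $\tilde x_{ab}=\pi_a\omega_b/(\pi_a+\omega_b)$ with $\pi_a,\omega_b>0$, and these are the diagonal entries of $X_f$.

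\emph{Third step: optimality and uniqueness.} Let $\qq\in\Pc$ be the Gaussian density in the statement, with the hyperparameters just found:
\[
-\log\qq=\text{const}+\frac12\sum_{a,b}\frac{\|\check g_{ab}\|^2_{P_{\Ic_g}^{-1}}}{x_{ab}}+\frac12\sum_{a,b}\frac{\|\check f_{ab}\|^2_{R_{\Ic_f}^{-1}}}{\tilde x_{ab}}.
\]
We have $s_{ab}(\qq)=n_g^{-1}\tr(P_{\Ic_g}^{-1}\,x_{ab}P_{\Ic_g})=x_{ab}$, and likewise $\tilde s_{ab}(\qq)=\tilde x_{ab}$, so $\qq$ is feasible. For any feasible $\pp$ we have $\Es_\pp|\log\qq|<\infty$, and (\ref{gibbs}) followed by (\ref{key}) gives
\begin{align*}
\HH(\pp)-\HH(\qq)&\le\Es_\pp[-\log\qq]-\Es_\qq[-\log\qq]\\
&=\frac{n_g}2\sum_{a,b}\frac{s_{ab}(\pp)-x_{ab}}{x_{ab}}+\frac{n_f}2\sum_{a,b}\frac{\tilde s_{ab}(\pp)-\tilde x_{ab}}{\tilde x_{ab}}\ \le\ 0.
\end{align*}
The first inequality is strict unless $\pp=\qq$.
\end{proof}

The third step does not require $\pp$ to be bounded, positive or zero mean. Thus $\qq$ is the unique maximizer among all feasible densities.

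\begin{rem}
In the duality proof the hyperparameters are the reciprocals of the Lagrange multipliers, which must therefore be nonzero. The text following that proof in \citet{zorzi} takes the constraints to be binding. However, the left hand sides of the two families in (\ref{con_g}) have the same total. So, whenever $\sum_{h,j}c'_{hj}\ne\sum_{k,l}c''_{kl}$, some constraint is slack and its multiplier is zero. The duality argument then needs a further step, in which a constant is added to one family of multipliers and subtracted from the other. Formula (\ref{split}) covers all cases at once. For example, if $p_1=p_2=n_g=1$, $c'_{11}=1$ and $c''_{11}=2$, the optimal multipliers are $1$ and $0$, whereas (\ref{split}) gives $\lambda_{11}=\gamma_{11}=2$ from $x_{11}=1$.
\end{rem}

Sparse networks arise when some of the bounds tend to zero. \citet[Propositions 6 and 7]{zorzi} treats this limit by a case analysis on subsequences of multipliers. With the choice (\ref{split}) it reduces to the following estimate.

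\begin{prop}
The hyperparameters constructed in the proof of Theorem \ref{main} satisfy
\[
\lambda_{hj}\le\frac{2c'_{hj}}{n_g},\qquad
\gamma_{kl}\le\frac{2c''_{kl}}{n_g},\qquad
\pi_h\le\frac{2d'_h}{n_f},\qquad
\omega_{ki}\le\frac{2d''_{ki}}{n_f}.
\]
In particular, each of them tends to zero with its own bound, regardless of the other bounds.
\end{prop}

\begin{proof}
Since $x_{a\beta}\le x_{\alpha\beta}$, the first bracket in (\ref{split}) is at least $1/(2x_{a\beta})$. Hence $\lambda_a\le2x_{a\beta}\le2c'_a/n_g$. The other three estimates are obtained in the same way.
\end{proof}

The construction also shows how the solutions for different sets of lags fit together.

\begin{cor}
Suppose that the ratios $c'_{hj}/n_g$, $c''_{kl}/n_g$, $d'_h/n_f$ and $d''_{ki}/n_f$ are positive and do not depend on $\Ic_g$ and $\Ic_f$. Then the solutions of (\ref{ME}) are the finite dimensional marginals of a pair of independent zero mean Gaussian processes with kernels $X_g\otimes P$ and $X_f\otimes R$.
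\end{cor}

\begin{proof}
The sets $\Tc$ and $\tilde\Tc$ depend only on these ratios, so the same $X_g$ and $X_f$ serve for all $\Ic_g$ and $\Ic_f$.
\end{proof}

\section{Conclusions}\label{sec_concl}

We have derived the maximum entropy prior for Kronecker networks from the maximum of a polynomial on a polytope, one derivative in one variable, and the inequality $\log t\le t-1$. The Lagrangian, the dual problem and the existence analysis for its minimum are not needed, and no determinant inequality or Karush--Kuhn--Tucker theorem takes their place. The argument holds for all positive bounds, and it also controls the hyperparameters as the bounds vanish.

\end{document}
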